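\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OF}{\mathcal{O}_{\F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient PAC Learning from a Crowd with No Perfect Labelers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient PAC learners often need every training label to be correct. Awasthi, Blum, Haghtalab and Mansour showed how to run such learners on the output of a crowd, provided that a constant fraction of the labelers never make a mistake. We remove this assumption. In our setting an $\alpha$ fraction of the labelers have persistent, instance-dependent noise of rate at most $\eta<1/2$, and the others are arbitrary.

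For all constants $\alpha$ and $\eta$, we show that every class with an efficient consistency algorithm can be learned in polynomial time from such a crowd. Each labeler answers a constant number of questions and an expert answers $O(1/\alpha)$, whatever the VC dimension $d$ and the accuracy $\epsilon$. We also determine the cost in labels, which has a sharp threshold at $\alpha=\eta/(1-\eta)$. Above the threshold, $\tO(d/\epsilon)$ labels suffice. At or below it, we use $\tO(d/\epsilon+(d^2+\epsilon^{-2})/\lambda)$ labels when each labeler answers $\lambda$ questions, and each term is necessary. The term $d^2/\lambda$ is purely computational: inefficient learners avoid it, while efficient learners cannot unless low-noise LPN is easy.
\end{abstract}

\section{Introduction}

A learner that buys labels from a crowd faces two kinds of error. Some workers are careless or hostile, and the conscientious ones still make mistakes. Either kind can defeat a polynomial-time learning algorithm, since linear programming or Gaussian elimination may fail on a single wrong label. When the unreliable workers are numerous, voting does not help and an expert must be consulted. How often must the expert be asked? How much must each worker do? How many labels are needed in total?

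Awasthi, Blum, Haghtalab and Mansour~\cite{ABHM} answered these questions for the first kind of error. They assume that an $\alpha$ fraction of the labelers are perfect, and they make any efficient realizable learner work with $O(1/\alpha)$ expert labels, which they call \emph{golden queries}. Perfection is used twice. It makes a nearly unanimous vote trustworthy, and it allows a labeler to be dismissed after one mistake.

Both steps fail when honest labelers are noisy. The first failure is the serious one. Suppose that honest labelers err $10\%$ of the time and form a tenth of the crowd. The other labelers can arrange for every vote to split $90$ to $10$, with the majority wrong on a small hidden set of instances. Spot checks by the expert will miss this set, and no worker sees enough instances to have a useful track record.

We show that efficient learning is possible even then. Our main tool is an \emph{audit} of a proposed labeling. It either certifies that all but a constant number of the labels are right, or finds one instance on which the expert's answer, whatever it is, discredits a constant share of the crowd. We then prove that the cost of this audit is essentially unavoidable.

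\subsection{Overview of Results}

Call a population of labelers \emph{honest} if its error probability on each instance is at most $\eta<1/2$, even given the labeler's answers on other instances. Different labelers may have different skills, and different instances may have different difficulty. The \emph{load} is the number of questions put to one labeler. We treat $\alpha$ and $\eta$ as constants.

\medskip
\noindent\textbf{Theorem~\ref{thm:main} (Informal)}
\emph{Suppose that an $\alpha$ fraction of the crowd is honest and that no single instance has noticeable probability. Every class of VC dimension $d$ with an efficient consistency algorithm can be learned to error $\epsilon$ in polynomial time with at most $10/(\alpha(1-2\eta))$ golden queries. For any load $\lambda$ above a constant, the number of labels is}
\[
\tO\Big(\frac d\epsilon+\frac{d^2}{\lambda}+\frac1{\lambda\epsilon^2}\Big).
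\]

The first term is the usual cost of PAC learning. The other two are absent when the labelers are perfect. In fact, Theorem~\ref{thm:base} removes them whenever $\alpha>\eta/(1-\eta)$. We show that they are needed for all other values of $\alpha$ and $\eta$.

\medskip
\noindent\textbf{Theorems~\ref{thm:lb1} and~\ref{thm:lb2} (Informal)}
\emph{Let $\alpha\le\eta/(1-\eta)$. There is a class of VC dimension $O(\log(1/\epsilon))$ for which every learner needs $\Omega(1/(\lambda\epsilon^2))$ labels or $\Omega(1/\epsilon)$ golden queries. If low-noise LPN is hard, every polynomial-time learner for parities needs $d^{2-o(1)}/\lambda$ labels or $d^{1-o(1)}$ golden queries, already for constant $\epsilon$.}
\medskip

Thus at constant load and accuracy, $\tO(d)$ labels contain enough information, but efficient learning costs about $d^2$ labels. The constant overhead of~\cite{ABHM} does not survive below the threshold.

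The results have two limitations. First, the constant load and the constant in the label bound are exponential in $\mathrm{poly}(1/\alpha,1/(1-2\eta))$. Second, we do not handle mistakes that all the honest labelers share. That case contains agnostic learning~\cite{ABHM}, on which we make no progress.

\subsection{Related Work}

Our model of the crowd, and the plan of spending golden queries on disputed instances while boosting from small clean samples, come from~\cite{ABHM}. Charikar, Steinhardt and Valiant~\cite{CSV} introduced the general setting of \emph{semi-verified} learning. Steinhardt, Valiant and Charikar~\cite{SVC} recover highly rated items from a noisy honest minority, with load and expert effort polynomial in $1/\epsilon$. Meister and Valiant~\cite{MV} recover a $1-\epsilon$ fraction of a set of Boolean values at constant load, using a number of verified values that grows with $1/\epsilon$. To feed a realizable learner, such guarantees must be used with $\epsilon$ about the inverse of the sample size. Our audit leaves only $O(1)$ errors, with load and expert effort independent of the number of instances.

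The closest work in its aims is that of Zeng and Shen~\cite{ZS}. They learn threshold functions from an adversarial majority and a Massart minority, and they also use comparison queries. We consider arbitrary classes and persistent noise: as in~\cite{ABHM}, a labeler is a fixed function. Persistence matters, because independent answers to a repeated question would let the learner turn an honest labeler into a perfect one. Our lower bounds show that with persistent noise, a general reduction cannot keep overhead, load and expert effort all constant.

We use several known ideas. The update of labeler weights is a variant of weighted majority~\cite{LW}. Each predictor in the audit is fitted by the potential argument behind regularity lemmas and calibrated multiaccuracy~\cite{TTV,HKRR,GHKRW}. The new step is to fit these predictors in layers against one another's residuals. Our boosting caps the example weights, as in~\cite{DW}, and we remove the last few errors by the subsampling idea of Kearns and Li~\cite{KL}.

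\section{Model and Notations}

Let $\F$ be a class of functions $\X\to\{\pm1\}$ with VC dimension $d\ge1$. There is a distribution $D$ on $\X$ and a target $f^*\in\F$. We write $\err_D(f)=\Pr_{x\sim D}[f(x)\ne f^*(x)]$. The oracle $\OF$ returns a member of $\F$ that is consistent with a given labeled set, if there is one.

A labeler is a function $g:\X\to\{\pm1\}$. The crowd is a distribution $P=\alpha H+(1-\alpha)B$ over labelers. The component $B$ is arbitrary. The honest component $H$ satisfies
\begin{equation}\label{eq:honest}
\Pr_{g\sim H}\big[\,g(x)\ne f^*(x)\ \big|\ (g(z))_{z\in V}\,\big]\le\eta
\qquad\text{for every $x$ and every finite $V\subseteq\X\setminus\{x\}$.}
\end{equation}
For example, each honest labeler may have its own noise function $\eta_i(x)\le\eta$ and err independently on distinct instances. Perfect labelers are the case $\eta=0$. The learner knows $\alpha$ and $\eta$, and we put $\gamma=\frac12-\eta>0$.

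The learner may draw instances from $D$, draw fresh labelers from $P$, and ask labelers about the instances it has drawn. We write $Q$ for the total number of these label queries and $\lambda$ for the largest number put to one labeler. The learner may also ask for $f^*(x)$ on $\Gamma$ of the drawn instances. The notation $O(\cdot)$ hides dependence on $\alpha$ and $\eta$, and $\tO(\cdot)$ also hides polylogarithmic factors in the size parameters, $1/\epsilon$ and $1/\delta$.

We use the following standard bound~\cite{BEHW,AB}. There is a sample size
\[
m_{\epsilon,\delta}=O\big((d\log(2/\epsilon)+\log(2/\delta))/\epsilon\big)
\]
such that, for any distribution and any sample at least this large, with probability $1-\delta$ every $f\in\F$ of empirical error at most $\epsilon/2$ has error at most $\epsilon$. The same holds for majority votes of $T\ge2$ members of $\F$, with $d$ replaced by $O(dT\log T)$.

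In Section~\ref{sec:main} we assume that $D$ is \emph{diffuse}: the $\tO(d/\epsilon)$ instances drawn by the algorithm are distinct with probability at least $1-\delta/4$. Remark~\ref{rem:needed} shows that neither this assumption nor the conditioning in~\eqref{eq:honest} can simply be dropped.

\section{A Baseline Algorithm and a Road-map}\label{sec:base}

We first explain how to make progress from one golden query when honest labelers can be wrong. This already handles the case $\alpha>\eta/(1-\eta)$.

A \emph{test} is a function $a(g)\in[-1,1]$ of a labeler's answers on a finite set $\supp(a)$. The learner keeps a weight $w(g)\ge0$ that depends on the answers on a finite set $\supp(w)$. Initially $w\equiv1$. Define
\[
\ip ab=\E_{g\sim P}[w\,a\,b],\qquad \|a\|^2=\ip aa,\qquad Z=\E_P[w],\qquad Z_H=\alpha\,\E_H[w].
\]
We will maintain the invariant
\begin{equation}\label{eq:inv}
\alpha\le Z_H\le Z\le1 .
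\end{equation}
The weight will always be bounded by a constant. By Hoeffding's inequality, $O(\log(1/\beta))$ fresh labelers then suffice to estimate an inner product to constant accuracy with failure probability $\beta$. Our algorithms make polynomially many estimates. We choose $\beta$ so that all of them are accurate with probability $1-\delta/4$, and the lemmas below assume this event. An algorithm halts if it would exceed its stated budgets.

The procedure $\textsc{Vote}(U)$ estimates $\ip1{g(x)}$ within $\alpha\gamma$ for each $x\in U$, and lets $h(x)$ be the sign of the estimate. Given $h$, define the \emph{dissent} and the \emph{mistake} of a labeler at $x$ by
\[
e_x(g)=\one[g(x)\ne h(x)],\qquad \mu_x(g)=\one[g(x)\ne f^*(x)].
\]
A \emph{challenge} of strength $\kappa$ is a pair $(x,\psi)$, where $\psi$ is a $\{0,1\}$-valued test, such that
\[
x\notin\supp(w)\cup\supp(\psi)\qquad\text{and}\qquad\ip\psi{e_x-\eta}\ge\kappa .
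\]
So $\psi$ uses answers elsewhere to select labelers who dissent at $x$ more often than noise can explain. Either these labelers or the majority must be unreliable, and the expert can say which.

\begin{quote}
$\textsc{Resolve}(x,\psi)$: Make a golden query at $x$. If $h(x)\ne f^*(x)$, replace $\psi$ by the constant $1$. Then set $w\gets w\cdot\big(1-\psi\cdot(\mu_x-\eta)\big)$.
\end{quote}

\begin{lemma}\label{lem:resolve}
Let $h$ be produced by \textsc{Vote} under the current weight, and let $(x,\psi)$ be a challenge of strength $\kappa\le\alpha\gamma/2$. Then \textsc{Resolve} preserves~\eqref{eq:inv} and decreases $Z$ by at least $\kappa$. Hence at most $1/\kappa$ such challenges are ever resolved, and $0\le w\le2^{1/\kappa}$ throughout.
\end{lemma}
\begin{proof}
The new factor lies in $[0,2]$, and $Z$ decreases by $\ip\psi{\mu_x-\eta}$. If $h(x)=f^*(x)$, then $\mu_x=e_x$ and the decrease is at least $\kappa$. Otherwise the accuracy of the vote gives $f^*(x)\ip1{g(x)}\le\alpha\gamma$. Since $\mu_x=(1-f^*(x)g(x))/2$, the decrease is
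\[
\ip1{\mu_x-\eta}\ge\gamma Z-\alpha\gamma/2\ge\alpha\gamma/2\ge\kappa .
\]
In both cases $w\psi$ is a nonnegative function of answers on instances other than $x$. By~\eqref{eq:honest}, $\E_H[w\psi(\mu_x-\eta)]\le0$. So $Z_H$ does not decrease.
\end{proof}

Suppose now that $\Delta=\alpha(1-\eta)-\eta$ is positive.

\begin{quote}
\textsc{Baseline}: Draw a sample $S$ of size $m_{\epsilon,\delta/2}$. Let $h=\textsc{Vote}(S)$, and estimate $\ip1{e_x-\eta}$ within $\Delta/4$ for all $x\in S\setminus\supp(w)$. If some estimate is at least $\Delta/2$, call $\textsc{Resolve}(x,1)$ and go back to the vote. Otherwise, correct $h$ on $\supp(w)$ using the golden answers, and run $\OF$ on $S$ with labels $h$.
\end{quote}

\begin{theorem}\label{thm:base}
If $\alpha>\eta/(1-\eta)$, then with probability $1-\delta$ \textsc{Baseline} returns $f\in\F$ with $\err_D(f)\le\epsilon$. It has $\Gamma\le4/\Delta$, $\lambda\le4/\Delta+1$ and $Q=\tO(d/\epsilon)$.
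\end{theorem}
\begin{proof}
Each resolved pair is a challenge of strength $\Delta/4$, and $\Delta\le\alpha(1-2\eta)=2\alpha\gamma$. The set $\supp(w)$ consists of the golden queries. So Lemma~\ref{lem:resolve} gives the resource bounds. If $x\notin\supp(w)$ is mislabeled by $h$, then~\eqref{eq:honest} gives $\ip1{e_x-\eta}\ge(1-\eta)Z_H-\eta Z\ge\Delta$, and the algorithm does not stop. Therefore all labels given to $\OF$ are correct.
\end{proof}

When $\Delta\le0$, the votes on a mislabeled instance can look exactly like the votes on any other. What remains is that the same labelers tend to dissent on all the mislabeled instances. Among $N$ instances, one could search for a tuple of $O(\gamma^{-2}\log(1/\alpha))$ on which this happens, but the exponent of $N$ then grows with $1/\alpha$. Correlated pairs alone prove nothing, since honest labelers with different skills produce them too.

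In Section~\ref{sec:main} we find a challenge with $\tO(N^2)$ queries for every $\alpha$. We then use boosting so that only sets of size $\tO(d)$ and $\tO(1/\epsilon)$ have to be audited.

\section{An Auditing Algorithm}\label{sec:main}

The algorithm combines the following ideas.

\paragraph{Predicting dissent:} For each instance $x$ we fit a predictor $p$ of $e_x$ that reads a constant number of the labeler's other answers. We require $p$ to be calibrated on the event $p>\frac12$. If $p$ noticeably exceeds $\frac12$ on a noticeable share of the crowd, this event is a challenge.

\paragraph{Layered residuals:} We fit $L$ predictors for each instance, one per layer. Each residual $e_x-p$ is made almost orthogonal to every residual from an earlier layer that does not read $x$. If there are many mislabeled instances, we can pick one per layer so that their residuals are almost orthogonal. The average of these residuals is then small, even on the honest minority. Honest labelers usually dissent on all these instances, so one of the predictors must exceed $\frac12$ on them.

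\paragraph{Auditing small sets:} One audit of $\tO(1/\epsilon)$ random instances shows that the vote on a large sample is mostly right. Such labels are good enough to guide boosting. The oracle needs exact labels, but only on $\tO(d)$ instances per round.

\medskip
Fix the constants
\[
\xi=\frac{\alpha\gamma^2}{24},\quad L=\Big\lceil\frac8{\alpha\gamma^2}\Big\rceil,\quad s=\Big\lceil\frac2{\xi^2}\Big\rceil^L,\quad
\Gamma_0=\Big\lfloor\frac5{\alpha\gamma}\Big\rfloor,\quad K=(L+\Gamma_0)s,\quad\lambda_0=(\Gamma_0+2)s .
\]
For a predictor $p_{x,\ell}$ with values in $[0,1]$, we always write
\[
r_{x,\ell}=e_x-p_{x,\ell},\qquad \psi_{x,\ell}=\one[p_{x,\ell}>\tfrac12].
\]
The support of $p_{x,\ell}$, and of $\psi_{x,\ell}$, is the union of the supports of the tests used to build it. The support of $r_{x,\ell}$ also contains $x$.

\begin{framed}
\noindent\textbf{Algorithm 1:} $\textsc{Audit}(U,h)$
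\begin{enumerate}
\item Let $U'=U\setminus\supp(w)$.
\item For $\ell=1,\dots,L$: set $p_{x,\ell}=0$ and mark $x$ active, for every $x\in U'$. Repeat the following round while some instance is active.
\begin{enumerate}
\item For each active $x$, estimate $\ip{r_{x,\ell}}a$ within $\xi$ for all $a$ in
\[
\A_{x,\ell}=\{\psi_{x,\ell}\}\cup\{r_{z,j}: z\in U',\ j<\ell,\ x\notin\supp(r_{z,j})\}.
\]
\item For each active $x$, if all its estimates have absolute value at most $2\xi$, mark it inactive. Otherwise pick a test $a$ whose estimate is larger in absolute value, and let $\sigma$ be the sign of that estimate. Replace $p_{x,\ell}$ by $p_{x,\ell}+\sigma\xi a$, clipped to $[0,1]$.
\end{enumerate}
\item Estimate every $\ip{\psi_{x,\ell}}{e_x-\eta}$ within $\xi$. If some estimate is at least $\alpha\gamma/4$, call $\textsc{Resolve}(x,\psi_{x,\ell})$ for one such pair and \emph{reject}. Otherwise \emph{accept}.
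\end{enumerate}
\end{framed}

The learning algorithm uses the parameters
\[
T=2\Big\lceil\log_2\frac{24}\epsilon\Big\rceil,\quad C=2^{T/2},\quad\epsilon_1=\frac\epsilon{16T},\quad
\delta'=\frac\delta{8(\Gamma_0+T+1)},\quad n_1=\Big\lceil\frac{8(K+\ln(1/\delta'))}{\epsilon_1}\Big\rceil .
\]
For a sample size $m$, put $M=\lceil\log_2(m/\delta')\rceil$, $b=KM+1$ and $m_0=m_{1/T,\,\delta'/b}$. Choose $m$ to be at least $n_1$, at least $Cbm_0$, and at least the sample bound for majorities of $T$ members of $\F$ at accuracy $\epsilon$ and failure probability $\delta/4$. Since $C\le48/\epsilon$ and these requirements are polylogarithmic in $m$, we can take $m=\tO(d/\epsilon)$.

\begin{framed}
\noindent\textbf{Algorithm 2:} \textsc{Boosting with Audits}

\smallskip\noindent Draw a set $S$ of $m$ instances from $D$. One weight $w$ is shared by all calls below.

\smallskip\noindent\textbf{Phase 1:} Let $h=\textsc{Vote}(S)$, draw a uniformly random subset $U\subseteq S$ of size $n_1$, and run $\textsc{Audit}(U,h)$. Repeat all three steps until the audit accepts. Keep the final $h$.

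\smallskip\noindent\textbf{Phase 2:} Set $v_1(x)=1$ for all $x\in S$. For $t=1,\dots,T$:
\begin{enumerate}
\item Draw $b$ blocks of $m_0$ independent instances from the distribution $q_t\propto v_t$ on $S$. Let $U_t$ be the set of instances drawn.
\item Let $h_t=\textsc{Vote}(U_t)$ and run $\textsc{Audit}(U_t,h_t)$. Repeat this step until the audit accepts.
\item Run $\OF$ on each block with labels $h_t$. Among the hypotheses returned, let $f_t$ minimize $\Pr_{x\sim q_t}[f_t(x)\ne h(x)]$.
\item Set $v_{t+1}(x)=\min\{2v_t(x),C\}$ if $f_t(x)\ne h(x)$, and $v_{t+1}(x)=v_t(x)$ otherwise.
\end{enumerate}
\textbf{Return} the majority vote of $f_1,\dots,f_T$, breaking ties toward $+1$.
\end{framed}

\begin{theorem}[Any $\alpha$ and $\eta$]\label{thm:main}
Let $\alpha>0$, $\eta<\frac12$ and $\lambda\ge\lambda_0$, and let $D$ be diffuse. Given $\OF$, Algorithm~2 runs in time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$. With probability $1-\delta$ its output has error at most $\epsilon$. It makes at most $5/(\alpha\gamma)$ golden queries, has load at most $\lambda$, and makes
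\[
Q=\tO\Big(\frac d\epsilon+\frac{d^2}\lambda+\frac1{\lambda\epsilon^2}\Big)
\]
label queries.
\end{theorem}

We begin by showing that the predictors are found in a constant number of rounds and read a constant number of answers.

\begin{lemma}\label{lem:fit}
Each layer of \textsc{Audit} ends within $\xi^{-2}+1$ rounds. At its end, $|\ip{r_{x,\ell}}a|\le3\xi$ for all $x\in U'$ and $a\in\A_{x,\ell}$. At all times $x\notin\supp(p_{x,\ell})$ and $|\supp(r_{x,\ell})|\le s$.
\end{lemma}
\begin{proof}
Fix $x$ and $\ell$, and write $r=r_{x,\ell}$. An update has $\sigma\ip ra\ge\xi$. Since $\|a\|^2\le Z\le1$,
\[
\|r-\sigma\xi a\|^2\le\|r\|^2-2\xi^2+\xi^2 .
\]
Clipping can only move the predictor closer to $e_x\in\{0,1\}$. Initially $\|r\|^2\le1$, so there are at most $\xi^{-2}$ updates. When $x$ becomes inactive, the stated inner products are at most $3\xi$ in absolute value. Neither $r$ nor $\A_{x,\ell}$ changes afterwards.

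An update along $\psi_{x,\ell}$ adds nothing to the support. Any other update adds the support of a residual from an earlier layer, which does not contain $x$. If $s_\ell$ is the largest size of a residual's support in layers $1,\dots,\ell$, then $s_1=1$ and $s_\ell\le1+\xi^{-2}s_{\ell-1}$. Hence $s_L\le s$.
\end{proof}

\begin{lemma}\label{lem:golden}
Over the whole run, at most $\Gamma_0$ audits reject, and $|\supp(w)|\le\Gamma_0s$.
\end{lemma}
\begin{proof}
Each audit is run on labels voted under the current weight. We have $\xi\le\alpha\gamma/48$. So a pair resolved in Step~3 has $\ip{\psi_{x,\ell}}{e_x-\eta}\ge\alpha\gamma/4-\xi\ge\alpha\gamma/5$. By Lemma~\ref{lem:fit} and the definition of $U'$, it is a challenge. Lemma~\ref{lem:resolve} bounds the number of challenges, and each adds at most $s$ instances to $\supp(w)$.
\end{proof}

The next lemma is the main step. Its bound does not depend on the size of $U$.

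\begin{lemma}\label{lem:sound}
If $\textsc{Audit}(U,h)$ accepts, then $h$ differs from $f^*$ on at most $K$ instances of $U$.
\end{lemma}
\begin{proof}
Suppose that there are more than $K$ mislabeled instances. Then more than $Ls$ of them lie in $U'$. By Lemma~\ref{lem:fit}, we can choose mislabeled instances $x_1,\dots,x_L\in U'$ in turn so that
\[
x_\ell\notin\bigcup_{j<\ell}\supp(r_{x_j,j}).
\]
Abbreviate $p_{x_\ell,\ell}$, $r_{x_\ell,\ell}$ and $\psi_{x_\ell,\ell}$ to $p_\ell$, $r_\ell$ and $\psi_\ell$. For $j<\ell$ we have $r_j\in\A_{x_\ell,\ell}$, and so $|\ip{r_j}{r_\ell}|\le3\xi$. The average $\bar r=\frac1L\sum_\ell r_\ell$ therefore satisfies
\[
\|\bar r\|^2\le\frac1L+3\xi\le\frac{\alpha\gamma^2}4 .
\]
We now restrict to the honest labelers. Since $\alpha H\le P$ as measures and $Z_H\ge\alpha$, the Cauchy--Schwarz inequality gives
\[
\alpha\,\E_H[w\bar r]\le\sqrt{Z_H}\,\sqrt{\alpha\,\E_H[w\bar r^2]}\le\sqrt{Z_H}\,\|\bar r\|\le\frac\gamma2Z_H .
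\]
Each $x_\ell$ is mislabeled, so $e_{x_\ell}=1-\mu_{x_\ell}$. Also $x_\ell\notin\supp(w)$. Hence~\eqref{eq:honest} gives $\alpha\,\E_H[we_{x_\ell}]\ge(\frac12+\gamma)Z_H$. Using $p_\ell=e_{x_\ell}-r_\ell$, we obtain
\[
\frac1L\sum_{\ell=1}^L\alpha\,\E_H\big[w\,(p_\ell-\tfrac12)\big]\ge\frac\gamma2Z_H\ge\frac{\alpha\gamma}2 .
\]
Fix an $\ell$ whose term is at least $\alpha\gamma/2$. The function $\psi_\ell\cdot(p_\ell-\frac12)$ is the positive part of $p_\ell-\frac12$, so the other labelers cannot cancel the honest contribution. Thus $\ip{\psi_\ell}{p_\ell-\frac12}\ge\alpha\gamma/2$. Finally, $\psi_\ell\in\A_{x_\ell,\ell}$ and $\eta<\frac12$, so
\[
\ip{\psi_\ell}{e_{x_\ell}-\eta}\ge\ip{\psi_\ell}{p_\ell-\tfrac12}+\ip{\psi_\ell}{r_\ell}\ge\frac{\alpha\gamma}2-3\xi .
\]
The estimate in Step~3 is at least $\alpha\gamma/2-4\xi\ge\alpha\gamma/4$, and the audit rejects.
\end{proof}

A labeler who answers many questions contributes to many inner products at once. This gives the dependence on the load.

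\begin{lemma}\label{lem:cost}
For $\lambda\ge\lambda_0$, an audit of $N$ instances can be run in polynomial time with load $\lambda$ and $\tO(N+N^2/\lambda)$ label queries.
\end{lemma}
\begin{proof}
There are $O(1)$ rounds of estimation. Each needs inner products among $n=O(N)$ tests, each supported on at most $s$ instances. Split the tests into $\lceil n/k\rceil$ groups of size at most $k=\min\{n,\lfloor\lambda/\lambda_0\rfloor\}$. For each pair of groups, possibly equal, draw $\tO(1)$ fresh labelers. Ask them about $\supp(w)$ and the supports of both groups. This estimates all inner products between the two groups. The load is at most $\Gamma_0s+2ks\le k\lambda_0\le\lambda$, and the number of queries is $\tO(\lceil n/k\rceil^2k)=\tO(N+N^2/\lambda)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We first count the resources. Lemma~\ref{lem:golden} bounds the golden queries. Phase~1 makes at most $\Gamma_0+1$ votes on $\tO(d/\epsilon)$ instances and as many audits of $\tO(1/\epsilon)$ instances. Phase~2 makes at most $T+\Gamma_0$ votes and audits on at most $bm_0=\tO(d)$ instances. A vote has load at most $\Gamma_0s+1$. Lemma~\ref{lem:cost} now gives the bounds on time, load and labels.

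For correctness, assume that the instances of $S$ are distinct, that all estimates are accurate, and that the generalization bound for majorities holds on $S$. These events together fail with probability at most $3\delta/4$. The other failure events below have total probability at most $(\Gamma_0+1+2T)\delta'\le\delta/4$.

Consider an iteration of Phase~1 in which $h$ mislabels more than $\epsilon_1m$ instances of $S$. The set $U$ is drawn after $h$ is fixed, and it contains at least $8(K+\ln(1/\delta'))$ of these instances in expectation. By the Chernoff bound for sampling without replacement, it contains more than $K$ of them except with probability $\delta'$. The audit then rejects, by Lemma~\ref{lem:sound}. So the final $h$ mislabels at most $\epsilon_1m$ instances.

Now fix a round $t$ of Phase~2, and let $\Phi_t=\sum_{x\in S}v_t(x)\ge m$. Then $q_t(x)\le C/m$. The probability that some instance is drawn more than $M$ times is at most
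\[
m\cdot\frac{(bm_0C/m)^{M+1}}{(M+1)!}\le m2^{-M}\le\delta' .
\]
Also, except with probability $\delta'$, every block has the property that all $f\in\F$ agreeing with $f^*$ on it have $\err_{q_t}(f)\le1/T$. By Lemma~\ref{lem:sound}, $h_t$ mislabels at most $K$ instances. These occur in at most $KM<b$ blocks, so some block is labeled correctly. The hypothesis returned on that block is a candidate for $f_t$. Therefore
\[
\sum_{x:\,f_t(x)\ne h(x)}v_t(x)\le\frac{\Phi_t}T+\epsilon_1mC,
\qquad\text{and hence}\qquad
\Phi_{t+1}\le\Big(1+\frac1T\Big)\Phi_t+\epsilon_1mC .
\]
Since $\Phi_1=m$, we get $\Phi_{T+1}\le3(m+T\epsilon_1mC)$.

If the final majority disagrees with $h$ at $x$, then at least $T/2$ of the $f_t$ do, and $v_{T+1}(x)=C$. So the empirical error of the majority with respect to $f^*$ is at most
\[
\frac{\Phi_{T+1}}{mC}+\epsilon_1\le\frac3C+3T\epsilon_1+\epsilon_1\le\frac\epsilon8+\frac{3\epsilon}{16}+\frac\epsilon{16}<\frac\epsilon2 .
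\]
Its error on $D$ is therefore at most $\epsilon$.
\end{proof}

\begin{remark}\label{rem:ineff}
\emph{A learner with unlimited time can skip Phase~2. It returns the member of $\F$ closest to $h$ on $S$, whose empirical error is at most $2\epsilon_1$. This uses $\tO(d/\epsilon+1/(\lambda\epsilon^2))$ labels.}
\end{remark}

\section{Lower Bounds Below the Threshold}

The term $d/\epsilon$ is needed for some classes even with a perfect teacher, for example when the target is positive on $d$ out of $\Theta(d/\epsilon)$ cells of equal mass. In this section we show that the other two terms are needed whenever $0<\alpha\le\eta/(1-\eta)$.

Both proofs use the same crowd. Let $\X$ be finite, and fix a target $f^*$ and a set $R\subseteq\X$. Let $y=f^*$ outside $R$ and $y=-f^*$ on $R$. An honest labeler flips each value of $f^*$ independently with probability $\eta$. Any other labeler flips each value of $y$ independently, with probability $\eta$ outside $R$ and with probability
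\[
\eta'=\frac{\eta-\alpha(1-\eta)}{1-\alpha}\in[0,\eta]
\]
on $R$. We call a run of the learner with this crowd \emph{real}. In an \emph{ideal} run, every labeler flips each value of $y$ independently with probability $\eta$, and golden queries are answered by $y$. We enforce the learner's budgets in every run. A run \emph{exposes} $R$ if it makes a golden query in $R$ or asks one labeler about two distinct instances of $R$.

\begin{lemma}\label{lem:couple}
The probability that the real run succeeds is at most the probability that the ideal run succeeds or exposes $R$.
\end{lemma}
\begin{proof}
Outside $R$, the answers of both kinds of labeler are independent $\eta$-flips of $y$, so they reveal nothing about the labeler's kind. Given the history, a labeler's first answer inside $R$ therefore differs from $y$ with probability $\alpha(1-\eta)+(1-\alpha)\eta'=\eta$. Golden answers outside $R$ agree with $y$. Hence the two runs can be coupled to coincide until $R$ is exposed.
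\end{proof}

\begin{theorem}\label{thm:lb1}
Let $\alpha\le\eta/(1-\eta)$ and $\epsilon\le1/100$. There is a class of VC dimension $O(\log(1/\epsilon))$ on $\Theta(\epsilon^{-3})$ points with the following property. No algorithm with $Q\le1/(200\lambda\epsilon^2)$ and $\Gamma\le1/(100\epsilon)$ learns it to error $\epsilon$ under the uniform distribution with probability $\frac12$.
\end{theorem}
\begin{proof}
Choose an integer $k$ with $\rho=2^{-k}\in[4\epsilon,8\epsilon)$. Let $\X$ be the field with $2^{3k}$ elements, and fix $A\subseteq\X$ of density $\rho$. For $u\ne0$ and $u'$ in $\X$, let $R=\{x:ux+u'\in A\}$, and let $f^*$ be $-1$ exactly on $R$. These targets form a class of VC dimension at most $6k$.

Choose $u$ and $u'$ uniformly. The set $R$ has mass $\rho$. It contains a fixed point with probability $\rho$, and two fixed distinct points with probability at most $\rho^2$. Since $y\equiv1$, the ideal run is independent of $R$. At most $Q\lambda/2$ pairs of instances share a labeler. So the ideal run exposes $R$ with probability at most $Q\lambda\rho^2/2+\Gamma\rho\le0.24$.

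Let $N$ be the set on which the ideal run's hypothesis is $-1$. Error at most $\epsilon\le\rho/4$ requires $D(N)\le5\rho/4$ and $D(N\cap R)\ge3\rho/4$. For fixed $N$ we have $\E[D(N\cap R)]=\rho D(N)$. By Markov's inequality, the ideal run succeeds with probability at most $5\rho/3\le0.14$. By Lemma~\ref{lem:couple}, for some target the real run succeeds with probability less than $\frac12$.
\end{proof}

The remaining term is computational, by Remark~\ref{rem:ineff}. An \emph{LPN sample} of dimension $k$ and rate $\tau$ is a pair $(x,\,x\cdot\theta+\nu)$ over $\mathbb F_2$. Here $x\in\mathbb F_2^k$ is uniform, $\nu$ is an independent Bernoulli$(\tau)$ bit, and the uniform secret $\theta$ is shared by all samples. The \emph{low-noise LPN assumption} states that for every $c>0$ and every rate $k^{-1+c}\le\tau\le\frac12$, no polynomial-size circuit distinguishes polynomially many LPN samples from uniform pairs with non-negligible advantage. See~\cite{BFKL,Ale,BLVW} for LPN and its low-noise forms.

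\begin{theorem}\label{thm:lb2}
Let $\alpha\le\eta/(1-\eta)$ and $0<c<1$, and assume low-noise LPN. No polynomial-time algorithm with $Q\lambda\le d^{2-c}$ and $\Gamma\le d^{1-c}$ learns parities on $\mathbb F_2^d$ to error $\frac14$ under the uniform distribution with probability $\frac12$. The hypothesis may be any polynomial-size circuit.
\end{theorem}
\begin{proof}
We write labels as bits. Let $f^*(x)=x\cdot\theta$ for a uniform $\theta$, and put each point in $R$ independently with probability $\tau=d^{-1+c/3}$. The algorithm draws at most $n=\mathrm{poly}(d)$ instances $x_1,\dots,x_n$, which are distinct except with negligible probability. Up to negligible statistical distance, the pairs $(x_i,y(x_i))$ are LPN samples with noise bits $\nu_i=\one[x_i\in R]$. The ideal run can be simulated from these samples in polynomial time.

The ideal run succeeds with negligible probability. Otherwise we could test its hypothesis on $d$ further samples. A successful hypothesis errs at rate at most $\frac14+\tau$ on LPN samples, while every hypothesis errs at rate $\frac12$ on uniform pairs. This would contradict the assumption.

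It remains to bound the probability of exposing $R$. We claim that for every $I\subseteq[n]$ of size $1$ or $2$, the samples remain pseudorandom when conditioned on $\nu_i=1$ for all $i\in I$. Except with negligible probability, the vectors $(x_i)_{i\in I}$ are linearly independent, and their labels are then uniform. Given these samples, $\theta$ is uniform on a known affine subspace $\{\theta_0+G\theta'\}$, where $G$ has $d-|I|$ independent columns. Take an LPN sample $(x',z)$ with secret $\theta'$, choose $x$ uniformly subject to $G^{\mathsf T}x=x'$, and output $(x,\,z+x\cdot\theta_0)$. This generates the other samples with the correct conditional law. It also maps uniform pairs to uniform pairs. So the claim follows from the assumption in dimension $d-|I|$.

Let $E_{\{i\}}$ be the event that the simulation makes a golden query at $x_i$. Let $E_{\{i,j\}}$ be the event that it asks some labeler about both $x_i$ and $x_j$. These events are efficiently recognizable. By the claim,
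\[
\Pr[E_I\text{ and }\nu_i=1\text{ for all }i\in I]\le\tau^{|I|}\big(\Pr\nolimits_{\mathrm{unif}}[E_I]+\mathrm{negl}(d)\big),
\]
where $\Pr_{\mathrm{unif}}$ refers to the simulation on uniform pairs. The negligible term does not depend on $I$, since $I$ can be wired into the circuit. In any run at most $\Gamma$ of the singleton events and at most $Q\lambda$ of the pair events occur. Summing over $I$, the probability of exposing $R$ is at most
\[
\Gamma\tau+Q\lambda\tau^2+\mathrm{negl}(d)\le d^{-2c/3}+d^{-c/3}+\mathrm{negl}(d).
\]
By Lemma~\ref{lem:couple}, for some $\theta$ and $R$ the real run succeeds with probability $o(1)$.
\end{proof}

\begin{remark}\label{rem:needed}
\emph{Suppose that~\eqref{eq:honest} were required only for $V=\emptyset$, and let $\alpha\le\eta/(1-\eta)$. Split $\X$ into $\lfloor1/(3\epsilon)\rfloor$ cells of equal mass. Let every labeler answer $-1$ on each whole cell independently with probability $\eta$, and $+1$ otherwise. For any cell $j$, this crowd has a component of weight $\alpha$ in which the probability for cell $j$ is $1-\eta$ instead. That component would be honest for the target that is $-1$ exactly on cell $j$. So the crowd carries no information about $j$, and $\Omega(1/\epsilon)$ golden queries are needed. If the cells are single points, then~\eqref{eq:honest} holds in full, and the same example shows why $D$ must be diffuse.}
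\end{remark}

\end{document}
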